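\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\Sstar}{{\mathcal{S}^\star}}
\newcommand{\rstar}{{r^\star}}
\newcommand{\Ustar}{{U^\star}}
\newcommand{\Dstar}{{D^\star}}
\newcommand{\gmin}{\gamma^\star_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

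\title{A Short Proof of Robust Subspace Recovery\\ under Adversarial and Noisy Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantee of Chen, Ma and Fattahi for robust subspace recovery (RSR). It asserts that a subspace of unknown dimension $\rstar$ can be recovered, up to the noise level, from noisy samples of which a constant fraction are replaced by an adaptive adversary. We run both stages of their method with the same operation: draw a random batch and keep the singular directions that exceed the noise level. The analysis then reduces to a union bound over the vertices of a polytope and Weyl's inequality. It uses no covering net, median test, or external bound on the smallest singular value of a random matrix. It also removes a logarithm from the sample size and the explicit dependence on $\rstar$ from the error.
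\end{abstract}

\section{Introduction}

High-dimensional data often lie near a low-dimensional subspace, but a few corrupted points can hide that subspace from principal component analysis. \emph{Robust subspace recovery} asks the following question.

\medskip
\noindent\emph{Most of $n$ given points in $\RR^d$ lie near a subspace $\Sstar$, and an adversary has chosen the rest. How quickly and how accurately can $\Sstar$ be found when its dimension is unknown?}
\medskip

We work in the model of Chen, Ma and Fattahi~\cite{CMF}.

\begin{assumption}[Contamination]\label{asp:model}
Let $y_1,\dots,y_n$ be i.i.d.\ clean samples with law $\cP$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $N(0,\Sigma_\xi)$. After seeing these vectors, an adversary replaces at most $\epsilon n$ of the points $y_i+\xi_i$ by points of its choice. We observe the resulting points $x_1,\dots,x_n$.
\end{assumption}

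\begin{assumption}[Clean samples]\label{asp:clean}
The law $\cP$ has mean zero and unknown covariance $\Ustar\Dstar\Ustar^\top$ of unknown rank $\rstar\ge1$. Here $\Ustar\in\RR^{d\times\rstar}$ has orthonormal columns, which span $\Sstar$, and $\Dstar$ is diagonal with least diagonal entry $\gmin>0$.
\end{assumption}

\begin{assumption}[Small-ball condition]\label{asp:sb}
There is a constant $t_0\in(0,1]$ such that $\PP(|v^\top w|\ge t_0)\ge 3/4$ for every unit vector $v\in\RR^{\rstar}$, where $w=\Dstar^{-1/2}\Ustar^\top y$ and $y\sim\cP$.
\end{assumption}

The main result of \cite{CMF} has two parts, Theorems~1 and~2 there. The first gives an $\cO(nd\rstar\log\rstar)$-time algorithm that uses $n=\Omega(\rstar\log\rstar)$ samples to find a subspace of dimension $\cO(\rstar)$ nearly containing $\Sstar$. The second gives an $\cO(\rstar^3e^{\rstar})$-time algorithm that extracts from it an estimate of dimension exactly $\rstar$. Both have error
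\[
\cO\left(\sqrt{\rstar\norm{\Sigma_\xi}/\gmin}+\sqrt{\tr(\Sigma_\xi)/\gmin}\right).
\]
Our purpose is to prove both parts simply.

\subsection{Difficulties in the existing analysis}\label{sec:existing}

The algorithm of \cite{CMF}, called RANSAC+, tests median residuals in its first stage and spectral gaps in its second. The two tests are analyzed separately, through thirteen lemmas and three propositions. That analysis treats the surviving inliers as i.i.d., and their noise as Gaussian after projection onto a data-dependent subspace. Neither property is automatic against an adaptive adversary.

The pseudocode also needs adjustment before it can meet the stated bounds.
\begin{itemize}
\item The first-stage threshold involves the unknown $\rstar$.
\item The second stage draws $(1-1.1\epsilon)^{-B}\log(1/\delta)$ batches of size $B$, where $\delta$ controls the failure probability. For the largest $\epsilon$ and any $B$ admitted by \cite[Theorem~4]{CMF}, this exceeds $e^{1.7\rstar}\log(1/\delta)$.
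\item The failure probability of the first stage does not tend to zero with $n$. Take $\Sigma_\xi=0$, $\epsilon=0.1$, $d$ large, and outliers orthogonal to $\Sstar$. With probability $e^{-\cO(\rstar)}$, every batch up to the claimed dimension bound consists of outliers, and then none passes the test.
\end{itemize}
We therefore prove the two theorems as the existence statements they are, with modified stopping rules.

\subsection{Summary of contributions}

We attach to each batch of $8k$ samples the span of its singular directions above the noise level. This subspace has dimension at most $\rstar$ plus the number of bad samples in the batch. Call the batch \emph{spread} if its good samples are well conditioned, in a sense made precise in Section~\ref{sec:prelim}. For a spread batch, the dimension is at least $\min\{k,\rstar\}$, and the subspace nearly contains $\Sstar$ once $k\ge\rstar$. Hence a dimension below $k$ certifies that $k$ is large enough. This one test stops both stages.

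The only substantial probabilistic step, Lemma~\ref{lem:spread}, shows that a batch fails to be spread with probability at most $3^{-k}$. We prove it from first principles, with the adversary's choices included in the count. Since $3>e$, we can afford $e^k$ batches, which is enough to meet one with no bad sample. Being spread does not refer to any estimated subspace, so the dependence between the stages needs no analysis.

\subsection{Related works}

We mention only the closest work; see \cite{LM18} for a survey. We know of no proof of the theorems of \cite{CMF} besides the original.

\paragraph{RANSAC-type methods}
Sampling until a batch is free of outliers is due to Fischler and Bolles~\cite{FB}, and was analyzed for adversarial RSR in \cite{ML19}. Rank deficiency of a random batch is the test used in \cite{HM,AW}. Jia and Vijayaraghavan~\cite{JV} threshold singular values of small subsets to detect a planted subspace of constant dimension. From \cite{CMF} we take the two-stage design, the doubling of the batch size, and the plan for the second stage: one batch should be clean, while all batches should be well conditioned.

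\paragraph{Other RSR methods}
Sampling columns to reduce the dimension in the presence of outliers appears in \cite{RA,BK18}. Polynomial-time algorithms are known under other assumptions on the inliers~\cite{BK20}, or with slack in the output dimension~\cite{GSSV}.

\paragraph{Small-ball and compression arguments}
Lower bounds on the smallest singular value under a small-ball condition were proved by empirical process methods in \cite{KM,LM17}, and \cite{CMF} invokes one of them. Our proof of Lemma~\ref{lem:spread} uses instead the sample compression idea of Littlestone and Warmuth~\cite{LW}. Describing a solution by its tight and its discarded constraints is likewise standard in scenario optimization~\cite{CG}.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $\norm{\cdot}$ for the Euclidean and spectral norms. The $i$th largest singular value of $A$ is $\sigma_i(A)$, taken to be zero beyond the rank of $A$. The orthogonal projector onto a subspace $\cV$ is $\proj_\cV$, and
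\[
\err(\cV)=\norm{(I_d-\proj_\cV)\Ustar}.
\]
Thus $\norm{(I_d-\proj_\cV)x}\le\err(\cV)\norm{x}$ for all $x\in\Sstar$. If $\dim\cV=\rstar$, then $\err(\cV)=\norm{\proj_\cV-\proj_\Sstar}$ \cite[Theorem~2.5.1]{GVL}. As in \cite{CMF}, a singular value decomposition of a $p\times q$ matrix is charged $\cO(pq^2)$ time.

\section{Main results}\label{sec:main}

Set
\[
\tau=\sqrt{\tr(\Sigma_\xi)}+5\sqrt{\norm{\Sigma_\xi}},\qquad a=t_0\sqrt{\gmin},\qquad \rho=\frac{8\tau}{a}.
\]
These measure the noise, the signal, and their ratio. \emph{Throughout the paper, Assumptions~\ref{asp:model}--\ref{asp:sb} hold with $\epsilon\le0.1$ and $\rho\le2/3$.} Besides the samples, the method receives only $\tau$ and a failure probability $\delta\in(0,1)$.

\begin{algorithm}[H]
\caption{Two-stage recovery, following \cite{CMF}}\label{alg:main}
\begin{algorithmic}[1]
\State Find a coarse subspace $\cV$ of dimension $\hat r$, with orthonormal basis $V$ (Algorithm~\ref{alg:first}).
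\State Compute $V^\top x_1,\dots,V^\top x_n\in\RR^{\hat r}$.
\State From these points, find a subspace $\widehat\cS\subseteq\cV$, expressed in the basis $V$ (Algorithm~\ref{alg:second}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Fix $\delta\in(0,1)$, and let $n\ge C_0(\rstar+\log(1/\delta))$, where $C_0$ is a universal constant. There is an algorithm that, with probability at least $1-\delta$, stops in $\cO(d\rstar^2)$ time and returns a subspace $\cV$ of dimension $\rstar\le\hat r\le32\rstar$ such that
\[
\norm{(I_d-\proj_\cV)x}\le\rho\norm{x}\qquad\text{for all }x\in\Sstar.
\]
\end{theorem}

\begin{theorem}\label{thm:two}
Under the same conditions, there is an algorithm for which the following holds with probability at least $1-\delta$. Given the samples projected onto any $\cV$ that satisfies the conclusion of Theorem~\ref{thm:one}, it stops in $\cO(\rstar^3e^{\rstar})$ time and returns a subspace $\widehat\cS$ with
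\[
\dim\widehat\cS=\rstar\qquad\text{and}\qquad\norm{\proj_{\widehat\cS}-\proj_\Sstar}\le2\rho.
\]
\end{theorem}

Including the changes of basis, the total time is $\cO(nd\rstar+\rstar^3e^{\rstar})$.

These statements imply Theorems~1 and~2 of \cite{CMF}, with the explicit error constants of the formal versions there (Theorems~3 and~4). To see this, put $\nu=\sqrt{\tr(\Sigma_\xi)}+5\sqrt{\rstar\norm{\Sigma_\xi}}\ge\tau$. The formal noise hypothesis of \cite{CMF} is $\nu\le t_0^2\sqrt{\gmin}/(4t_0+4C)$ for a constant $C\ge2.2$. It gives $\rho\le5/8$. Moreover,
\[
\rho\le\frac{4C}{t_0^2}\frac{\nu}{\sqrt{\gmin}}
\qquad\text{and}\qquad
2\rho\le\frac{4(t_0+C)C}{t_0^3}\frac{\nu}{\sqrt{\gmin}},
\]
and the right-hand sides are at most the two error bounds of \cite{CMF}.

As in \cite[Theorem~4]{CMF}, the constants in the running times depend on $\delta$. Theorems~\ref{thm:first} and~\ref{thm:second} below make this dependence explicit. For $\delta\ge e^{-\rstar/11}$, they give $\hat r=\cO(\rstar)$ and both running times with universal constants. We do not claim running times that are uniform over smaller $\delta$.

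\section{Preliminaries}\label{sec:prelim}

Beyond basic linear algebra, we use two textbook tail bounds.

\begin{lemma}[Gaussian concentration; Theorem~5.6 in \cite{BLM}]\label{lem:gauss}
If $\xi\sim N(0,\Sigma)$ and $t>0$, then $\PP\big(\norm{\xi}>\sqrt{\tr(\Sigma)}+t\sqrt{\norm{\Sigma}}\big)\le e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[Hoeffding~\cite{Hoe}]\label{lem:hoeffding}
If $Z$ is binomial or hypergeometric with $m$ draws and mean at most $pm$, then $\PP(Z\ge(p+t)m)\le e^{-2mt^2}$ for every $t>0$.
\end{lemma}

Call an index $i$ \emph{bad} if its sample was replaced or if $\norm{\xi_i}>\tau$, and \emph{good} otherwise. Let $\cE$ be the event that at most $0.11n$ indices are bad. Lemma~\ref{lem:gauss} gives $\PP(\norm{\xi_i}>\tau)\le0.002$, so Lemma~\ref{lem:hoeffding} with $t=0.008$ gives
\begin{equation}\label{eq:E}
\PP(\cE^c)\le e^{-n/8000}.
\end{equation}

A \emph{$k$-batch} is a uniformly random sequence $J=(i_1,\dots,i_{8k})$ of distinct indices. It is drawn independently of the data, the adversary, and all other batches. Let $X_J$ be the matrix with columns $x_i$, $i\in J$. Let $G$ be the set of good indices in $J$, and let $X_G$ and $Y_G$ have columns $x_i$ and $y_i$, $i\in G$. We say that $J$ is \emph{spread} if
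\[
\sigma_\ell(Y_G)\ge a\sqrt{k/2},\qquad\text{where }\ell=\min\{k,\rstar\}.
\]

\begin{lemma}\label{lem:spread}
If $n\ge800k$ and $J$ is a $k$-batch, then $\PP(\cE\cap\{J\text{ is not spread}\})\le3^{-k}$.
\end{lemma}

The idea is that, in a batch that is not spread, almost every sample is bad or lies in one thin slab. The slab can be chosen so that at most $k$ samples determine it.

\begin{proof}
Fix an $\ell$-dimensional subspace $\cF\subseteq\Sstar$, and put $z_j=\proj_\cF\,y_{i_j}$ for $j\in[8k]$. These vectors are i.i.d., because they are formed from the samples before corruption. For $u\in\cF$, the vector $\Dstar^{1/2}\Ustar^\top u$ has norm at least $\sqrt{\gmin}\norm{u}$. Assumption~\ref{asp:sb} therefore gives
\begin{equation}\label{eq:slab}
\PP(|u^\top z_j|\le a)\le1/4\qquad\text{for every fixed $u\in\cF$ with $\norm{u}>1$.}
\end{equation}

A \emph{labeling} gives each position $j\in[8k]$ one of five labels: $+$, $-$, \textsf{free}, \textsf{slab}, \textsf{bad}. The vectors $z_j$ at the signed positions determine a vector $\hat u\in\cF$ as follows. If they form a basis of $\cF$, then $\hat u$ solves the equations $\hat u^\top z_j=\pm a$ with the given signs. If they do not span $\cF$, then $\hat u$ is a vector of norm $2$ orthogonal to them, chosen by a fixed measurable rule. Otherwise $\hat u=0$. The labeling is \emph{valid} if
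\begin{enumerate}
\item[(i)] $\norm{\hat u}>1$, and $|\hat u^\top z_j|\le a$ at every position labeled \textsf{slab};
\item[(ii)] the index $i_j$ is bad at every position labeled \textsf{bad}.
\end{enumerate}
Write $s$ and $b$ for the numbers of \textsf{slab} and \textsf{bad} labels, and $f=8k-s-b$ for the number of other labels.

\medskip
\noindent\emph{Step 1: If $J$ is not spread, some labeling with $f\le3k/2$ is valid.}
By the min-max theorem, some unit vector $u\in\cF$ has $\norm{Y_G^\top u}<a\sqrt{k/2}$. Scaling it slightly gives $u_0\in\cF$ that satisfies the same inequality and has $\norm{u_0}>1$. Let $\cN=\{j:|u_0^\top z_j|\le a\}$. Fewer than $k/2$ positions outside $\cN$ hold a good index. Label these \textsf{free}, and label the other positions outside $\cN$ \textsf{bad}.

Suppose that $\{z_j\}_{j\in\cN}$ spans $\cF$. Then
\[
\{u\in\cF:\ |u^\top z_j|\le a\text{ for all }j\in\cN\}
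\]
is a bounded polytope containing $u_0$, so it has a vertex of norm greater than $1$. Choose $\ell$ linearly independent constraints that are tight at this vertex, and give their positions the corresponding signs. Then $\hat u$ is that vertex. If instead $\{z_j\}_{j\in\cN}$ does not span $\cF$, give the label $+$ to a maximal linearly independent subfamily. Then $\hat u$ has norm $2$ and is orthogonal to every $z_j$ with $j\in\cN$.

In either case, label the rest of $\cN$ \textsf{slab}. The labeling is valid, and $f\le\ell+k/2\le3k/2$.

\medskip
\noindent\emph{Step 2: For a fixed labeling, $\PP(\cE\cap\{\text{it is valid}\})\le4^{-s}9^{-b}$.}
Let $\cA$ be the event (i). Conditioning on the vectors at the signed positions and applying \eqref{eq:slab} gives $\PP(\cA)\le4^{-s}$. Now condition on all the data, including the adversary's choices, and on the indices at the positions not labeled \textsf{bad}. This determines whether $\cA$ and $\cE$ occur. Reveal the other $b$ indices one at a time. Each is uniform on at least $n-8k\ge0.99n$ unused indices. On $\cE$, it is therefore bad with conditional probability at most $0.11/0.99=1/9$.

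\medskip
\noindent\emph{Step 3: Union bound.}
If $f\le3k/2$, then $1\le216^k\,36^{-f}$. The probability in the lemma is thus at most
\[
216^k\sum_{\text{all labelings}}36^{-f}\,4^{-s}\,9^{-b}
=216^k\left(\frac3{36}+\frac14+\frac19\right)^{8k}
=\left(216\cdot\frac{4^8}{9^8}\right)^{k}\le3^{-k},
\]
since $216\cdot4^8/9^8<0.33$.
\end{proof}

\section{Proposed Algorithm}

For a $k$-batch $J$ and a subspace $\cV\subseteq\RR^d$, define
\[
\cS_\cV(J)=\text{the span of the left singular vectors of $\proj_\cV X_J$ with singular value}>\tau\sqrt{8k}.
\]
If $V$ is an orthonormal basis of $\cV$, this subspace can be computed in that basis from $V^\top X_J$. Both stages increase $k$ until they find such a subspace of dimension less than $k$. They abort if $8k$ exceeds $n$.

\begin{algorithm}[H]
\caption{First stage}\label{alg:first}
\begin{algorithmic}[1]
\State $k_1\gets\lceil1250\log(4/\delta)\rceil$.
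\For{$k=k_1,\,2k_1,\,4k_1,\dots$}
\State Draw one $k$-batch $J$.
\State If $\dim\cS_{\RR^d}(J)<k$, \textbf{return} $\cV=\cS_{\RR^d}(J)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Second stage, given the samples projected onto $\cV$}\label{alg:second}
\begin{algorithmic}[1]
\State $k_2\gets\lceil11\log(24/\delta)\rceil$.
\For{$k=k_2,\,k_2+1,\,k_2+2,\dots$}
\State Draw $\lceil e^k\rceil$ $k$-batches, and let $J$ be one that minimizes $\dim\cS_\cV(J)$.
\State If $\dim\cS_\cV(J)<k$, \textbf{return} $\widehat\cS=\cS_\cV(J)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following deterministic lemma serves both stages.

\begin{lemma}\label{lem:det}
Let $J$ be a $k$-batch with $b$ bad indices, let $\err(\cV)\le\rho$, and put $\cS=\cS_\cV(J)$.
\begin{enumerate}
\item[(a)] We have $\dim\cS\le\rstar+b$.
\item[(b)] If $J$ is spread, then $\dim\cS\ge\min\{k,\rstar\}$.
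\item[(c)] If $J$ is spread and $k\ge\rstar$, then $\err(\cS)\le\err(\cV)+\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\tau\sqrt{8k}$, so that $2\theta=\rho a\sqrt{k/2}$. The matrix $X_G-Y_G$ has at most $8k$ columns, each of norm at most $\tau$. Hence $\norm{X_G-Y_G}\le\theta$. We use Weyl's inequality $|\sigma_i(A)-\sigma_i(B)|\le\norm{A-B}$.

(a) Removing the noise from the good columns changes $\proj_\cV X_J$ by at most $\theta$ in norm, and leaves a matrix of rank at most $\rstar+b$. Thus $\sigma_{\rstar+b+1}(\proj_\cV X_J)\le\theta$.

(b) For $x\in\Sstar$ we have $\norm{\proj_\cV x}\ge\sqrt{1-\rho^2}\norm{x}$. Also $\sqrt{1-\rho^2}>\rho$, because $\rho\le2/3$. With $\ell=\min\{k,\rstar\}$, it follows that
\[
\sigma_\ell(\proj_\cV X_J)\ge\sigma_\ell(\proj_\cV X_G)\ge\sigma_\ell(\proj_\cV Y_G)-\theta>\rho a\sqrt{k/2}-\theta=\theta.
\]

(c) Since $\cS\subseteq\cV$, the matrix $Q=\proj_\cV-\proj_\cS$ is an orthogonal projector. By the definition of $\cS$ we have $\norm{QX_J}\le\theta$, and so $\norm{QY_G}\le2\theta$. Write $Y_G=\Ustar M$, where $M$ has $\rstar$ rows and $\sigma_{\rstar}(M)\ge a\sqrt{k/2}$. Then
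\[
\norm{Q\Ustar}\le\frac{\norm{Q\Ustar M}}{\sigma_{\rstar}(M)}\le\frac{2\theta}{a\sqrt{k/2}}=\rho.
\]
The claim follows from $I_d-\proj_\cS=(I_d-\proj_\cV)+Q$.
\end{proof}

In the two analyses below, we regard all batches as drawn in advance.

\subsection{Analysis of the First-stage Algorithm}

\begin{theorem}\label{thm:first}
Let $K_1=\max\{k_1,32\rstar\}$ and $n\ge800K_1$. With probability at least $1-\delta$, Algorithm~\ref{alg:first} stops in $\cO(dK_1^2)$ time, and its output satisfies $\rstar\le\dim\cV<K_1$ and $\err(\cV)\le\rho$.
\end{theorem}

\begin{proof}
Let $K$ be the first of $k_1,2k_1,4k_1,\dots$ that is at least $16\rstar$, so that $K\le K_1$. Consider the event that $\cE$ holds, all batches with $k\le K$ are spread, and the $K$-batch has fewer than $15K/16$ bad indices. Apply \eqref{eq:E}, Lemma~\ref{lem:spread}, and, conditionally on the data, Lemma~\ref{lem:hoeffding} with $m=8K$ and $p=0.11$. The event fails with probability at most
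\[
e^{-n/8000}+\sum_{k\ge k_1}3^{-k}+e^{-16K(15/128-0.11)^2}\le4e^{-k_1/1250}\le\delta.
\]

On this event, Lemma~\ref{lem:det}(a) shows that the $K$-batch gives a dimension less than $\rstar+15K/16\le K$. The algorithm therefore stops at some $k\le K$. At that point, part (b) gives $\min\{k,\rstar\}\le\dim\cV<k$, which forces $\rstar\le\dim\cV<k$. Since $\err(\RR^d)=0$, part (c) gives $\err(\cV)\le\rho$. Round $k$ costs $\cO(dk^2)$, and these costs sum to $\cO(dK_1^2)$.
\end{proof}

\subsection{Analysis of the Second-stage Algorithm}

\begin{theorem}\label{thm:second}
Let $K_2=\max\{k_2,\rstar+1\}$ and $n\ge800K_2$. With probability at least $1-\delta$, the following holds simultaneously for all subspaces $\cV$ with $\err(\cV)\le\rho$. Algorithm~\ref{alg:second} stops in $\cO(\dim(\cV)K_2^2e^{K_2})$ time, and its output satisfies
\[
\dim\widehat\cS=\rstar\qquad\text{and}\qquad\norm{\proj_{\widehat\cS}-\proj_\Sstar}\le\err(\cV)+\rho.
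\]
\end{theorem}

\begin{proof}
Consider the event that $\cE$ holds, all batches with $k\le K_2$ are spread, and some $K_2$-batch has no bad index. This event does not involve $\cV$. Given data in $\cE$, each successive index of a $K_2$-batch is bad with conditional probability at most $1/9$. The batch thus has no bad index with probability at least $(8/9)^{8K_2}$. Since $e\,(8/9)^8>1.05$, the bound \eqref{eq:E} and Lemma~\ref{lem:spread} show that the event fails with probability at most
\[
e^{-n/8000}+\sum_{k\ge k_2}2(e/3)^k+\exp\left(-1.05^{K_2}\right)\le(1+22+1)\,e^{-k_2/11}\le\delta.
\]

Suppose that the event occurs. A round with $k<K_2$ has $k\le\rstar$, so by Lemma~\ref{lem:det}(b) the algorithm does not stop there. In round $K_2$, every batch gives dimension at least $\rstar$ by (b), and the batch with no bad index gives dimension at most $\rstar$ by (a). The algorithm therefore stops with $\dim\widehat\cS=\rstar$, and (c) gives the error bound. Round $k$ costs $\cO(\dim(\cV)k^2e^k)$, and the total is within a constant factor of this bound for the last round.
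\end{proof}

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}

\begin{proof}
Run both algorithms with $\delta/2$ in place of $\delta$. We have $k_2\le k_1$, so $n\ge800K_1\ge800K_2$ for a suitable universal $C_0$. For fixed $\delta$, we have $K_1=\cO(\rstar)$ and $K_2=\rstar+\cO(1)$. Hence Theorem~\ref{thm:second} gives Theorem~\ref{thm:two}, and Theorem~\ref{thm:first} gives Theorem~\ref{thm:one} with the dimension bound $\hat r<\max\{k_1,32\rstar\}=\cO(\rstar)$.

It remains to remove $\delta$ from this bound. If $\hat r\ge k_1$, then already $\hat r<32\rstar$. Otherwise $\rstar\le\hat r<k_1$, so $K_2\le k_1$. In that case, return instead the output of Algorithm~\ref{alg:second} run with $\cV=\RR^d$. By Theorem~\ref{thm:second}, it has dimension $\rstar$ and error at most $\rho$. The extra time is $\cO(dk_1^2e^{k_1})$, which is $\cO(d)$ for fixed $\delta$.
\end{proof}

\section{Conclusions}

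Both recovery guarantees of \cite{CMF} follow from one property of random batches, and that property follows from a direct count. The proof does not use the absolute continuity of $\cP$ assumed in \cite{CMF}. It uses Gaussianity only to obtain $\PP(\norm{\xi_i}>\tau)\le0.002$. By Markov's inequality, it therefore applies to any i.i.d.\ noise with a finite second moment, on taking $\tau=23\,(\mathbb{E}\norm{\xi_1}^2)^{1/2}$. Our numerical constants were chosen to keep the argument short, and we make no claim about practical performance.

\end{document}
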